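\documentclass[]{article}
\title{How Many Hidden States Does It Take to Replace a Copula?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amssymb,bm,enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\pen}{pen}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
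\newtheorem{assumption}{Assumption}
\newtheorem*{definition*}{Definition}

\begin{document}
\maketitle

\begin{abstract}
A hidden Markov model (HMM) whose observed coordinates are independent given the state can imitate within-state dependence by adding states. We study how many it needs. Suppose that $T$ bivariate observations come from an HMM with an ergodic, invertible transition matrix, distinct state-dependent distributions, continuous margins, and Frank, Gauss, Clayton ($\theta>0$), Gumbel or Joe copulas. We find an explicit number $N_T$, a sum of one term per true state, such that $(1+\delta)N_T$ conditionally independent states reproduce the law of the whole series up to vanishing total variation. Conversely, one test rejects every such model with $(\frac12-\delta)N_T$ states, whatever its margins and transitions. For Frank copulas the $\frac12$ can be replaced by $1$, so the threshold is sharp. It is also sharp for the other families when the margins have comparable tails across states and either some state is tail dependent or the Gauss copulas share one value of $|\rho|$. A Frank or Gauss state contributes a multiple of $\log T$ to $N_T$. A Clayton, Gumbel or Joe state contributes $\theta(\log T)^2/(4\pi^2)$. For bivariate normal states fitted with independent normal margins, we deduce that AIC and BIC select at least of order $\log T$ states. If the states share a covariance matrix, we find the exact rate of divergence under slightly heavier penalties.
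\end{abstract}

\section{Introduction}

A latent variable model explains association by an unobserved common cause. In a hidden Markov model (HMM) that cause is a finite Markov chain, whose states are often read as real regimes of the system. When the observations are multivariate, the chain is usually asked to explain the association between simultaneous measurements as well. This is the assumption of \emph{contemporaneous conditional independence} \citep{zucchini}, under which every state-dependent distribution is the product of its margins.

\citet{zcl} question this assumption. They give each state its own copula, choosing among the Frank, Clayton, Gumbel, Joe and Gauss families, and show that decoding can improve. Their comparisons hold the number of states fixed. An analyst who keeps the assumption can answer by adding states, since mixtures of products approximate any distribution. The force of the objection therefore depends on a quantity: how many conditionally independent states are needed before a series of length $T$ can no longer reveal the difference?

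It is known that neglected structure turns into extra states. \citet{bauer} discuss this for latent classes and continuous factors, \citet{pohle} document it for HMMs by simulation, and \citet{cai} prove that the posterior number of components of a misspecified mixture diverges. These works do not give a rate of growth. For correctly specified models, the number of components or states can be estimated through the rank of a matrix or operator \citep{kasahara,kwon,lehericy}. We use the same link with rank, in a situation where the rank is infinite and the issue is how much of it can be seen.

The closest quantitative results come from approximation theory. \citet{pw} call the number of components that makes a mixture indistinguishable at a given sample size its statistical degree. For univariate Gaussian location mixtures, \citet{mwy}, following \citet{wv}, determine the required number of components up to constant factors. \citet{bh} approximate $1/x$ by exponential sums at a root-exponential rate, and a recent preprint \citep{sharp} finds the sharp exponent for the uniform approximation of $x^{-\beta}$, using positive quadrature. In these results the approximating components have a prescribed form. Ours may have arbitrary margins, the hidden chain that selects them is arbitrary, and the data are neither labelled nor independent.

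We make three contributions. First, for the five families above, we locate the number of states at which conditional independence stops being refutable. We do so within a factor of two for all continuous margins, and with the exact constant under the conditions of Theorem \ref{thm:main}(c). The number is of order $(\log T)^2$ if some state is tail dependent and of order $\log T$ otherwise. Second, we show that under those conditions the costs of the true states add up: with an invertible transition matrix, nothing is saved to first order by sharing artificial states among regimes. Third, for normal data we obtain rates at which penalized likelihood estimators of the order diverge. We know of no earlier sharp threshold of this kind for a misspecified HMM.

Section \ref{sec:model} states the threshold, and Section \ref{sec:order} applies it to order estimation. Section \ref{sec:theory} constructs the approximating model and the test. Section \ref{sec:discussion} lists what remains open, and the remaining proofs are in the Appendix.

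\section{Copula HMMs and Product HMMs}\label{sec:model}

\subsection{The General Model}

Let $X_1,X_2,\ldots$ be a Markov chain on $\sX=\{1,\ldots,K\}$ with transition matrix $\bGamma=[\gamma_{j,k}]$ and any initial distribution. Given the chain, the observations $\bY_t\in\R^d$ are independent, and
\[
\bY_t\mid (X_t=k)\ \sim\ H_k=C_k(F_{k,1},\ldots,F_{k,d}),
\]
where $C_k$ is a copula. Write $P_T$ for the law of $\bY_{1:T}$. The following is assumed throughout.

\begin{assumption}\label{as}
The matrix $\bGamma$ is irreducible, aperiodic and invertible. The distributions $H_1,\ldots,H_K$ are distinct, and their margins $F_{k,h}$ are continuous.
\end{assumption}

Independent sampling from one copula is the case $K=1$. A \emph{product HMM} is a time-homogeneous HMM in which every state-dependent distribution is a product of $d$ univariate distributions. Let $\sQ_m$ be the set of laws of $\bY_{1:T}$ under product HMMs with at most $m$ states. Their margins, initial distributions and transition matrices are unrestricted and may depend on $T$.

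\begin{definition*}
We say that $m_T$ states \emph{suffice} if there are $Q_T\in\sQ_{m_T}$ with $\TV(P_T,Q_T)\to0$. We say that $m_T$ states \emph{are rejected} if there are $\eta>0$ and events $E_T$ such that $P_T(E_T)\to1$ and, for all large $T$,
\[
\sup_{Q\in\sQ_{m_T}}Q(E_T)\le \exp(-T^{\eta}).
\]
\end{definition*}

In the first case no test of $\sQ_{m_T}$ has asymptotic power above its level at $P_T$. In the second, a test of vanishing level has power tending to one.

\subsection{The Cost of Uncoupling}

Let $\mathsf K(x)=\int_0^{\pi/2}(1-x\sin^2\omega)^{-1/2}\dif\omega$ be the complete elliptic integral. For $L>0$, define the cost of a copula $C$ by
\begin{equation}\label{eq:cost}
n(C;L)=\begin{cases}
\dfrac{\theta L^2}{\pi^2}, & \text{Clayton }(\theta>0),\text{ Gumbel or Joe }(\theta>1),\\[3mm]
\dfrac{\mathsf K(1-e^{-|\theta|})}{\pi\,\mathsf K(e^{-|\theta|})}\,L, & \text{Frank }(\theta\ne0),\\[4mm]
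\dfrac{L}{\arccosh\frac{1+|\rho|}{2|\rho|}}, & \text{Gauss }(0<|\rho|<1),\\[5mm]
0, & \text{independence}.
\end{cases}
\end{equation}
We refer to the copulas in the first line as \emph{tail dependent}. Put
\[
N_T=\sum_{k=1}^K n\big(C_k;\tfrac12\log T\big).
\]

Part of the evidence against a product HMM lies far out in the tails of each state, where observations from other states may obscure it. We say that the margins have \emph{comparable tails} if, for every $\tau\in(0,1)$, there is a constant $A$ with
\begin{equation}\label{eq:tails}
F_{j,h}\le A\,F_{k,h}^{\,\tau}\quad\text{and}\quad 1-F_{j,h}\le A\,(1-F_{k,h})^{\tau}\qquad\text{for all }j,k,h.
\end{equation}
This holds if the margins do not depend on the state. It also holds for normal margins whose variances do not depend on the state, and for location-scale Student margins with common degrees of freedom. With $\tau=0$, \eqref{eq:tails} holds for all margins.

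\begin{theorem}\label{thm:main}
Let $d=2$ and let Assumption \ref{as} hold. Suppose that every $C_k$ appears in \eqref{eq:cost} and that at least one is not the independence copula. Fix $\delta\in(0,\frac12)$.
\begin{enumerate}[(a)]
\item $(1+\delta)N_T$ states suffice.
\item $(\frac12-\delta)N_T$ states are rejected.
\item $(1-\delta)N_T$ states are rejected in each of the following cases:
\begin{enumerate}[(i)]
\item every $C_k$ is a Frank copula or the independence copula;
\item the margins have comparable tails and some $C_k$ is tail dependent;
\item the margins have comparable tails and all Gauss copulas among the $C_k$ have the same $|\rho|$.
\end{enumerate}
\end{enumerate}
\end{theorem}

In higher dimensions the cost of a tail dependent Archimedean copula does not change. For Gauss copulas, the number of common factors appears in the exponent.

\begin{theorem}\label{thm:highd}
Let $d\ge2$ and let Assumption \ref{as} hold.
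\begin{enumerate}[(a)]
\item Suppose that each $C_k$ is a $d$-variate Clayton ($\theta>0$), Gumbel or Joe ($\theta>1$), Frank ($\theta>0$) or independence copula, and that the set $\mathcal D$ of tail dependent states is nonempty. Put $N_T=(\log T)^2\sum_{k\in\mathcal D}\theta_k/(4\pi^2)$. Then parts (a), (b) and (c)(ii) of Theorem \ref{thm:main} hold.
\item Suppose that each $C_k$ is a Gauss copula with correlation matrix $\Lambda_k\Lambda_k^\top+\Psi_k$, where $\Lambda_k$ is $d\times r$, $r\ge1$, and $\Psi_k$ is diagonal and positive definite. Suppose that some $\Lambda_k$ has two disjoint sets of $r$ linearly independent rows. Then there are $0<c<A$ such that $A(\log T)^r$ states suffice and $c(\log T)^r$ states are rejected.
\end{enumerate}
\end{theorem}

\subsection{An Illustration}

The simulations of \citet{zcl} use three Frank states with distinct margins and a transition matrix with eigenvalues $1,\frac14,\frac14$, so case (i) applies. The threshold is about $1.18\log T$ when every state has $\theta=5$, and about $4.98\log T$ when every state has $\theta=30$. At their length $T=500$, these leading terms are about $7$ and $31$ states in place of three. The theorem is asymptotic, and lower-order terms may matter at that length.

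\section{Order Estimation}\label{sec:order}

Suppose now that the $H_k$ are bivariate normal and that the analyst fits independent normal margins. Let $\mathcal G_m\subset\sQ_m$ be the product HMMs with normal margins whose means lie in $[-T,T]$ and whose variances lie in $[1/T,T]$. Some such restriction is needed to keep the likelihood bounded. Writing $q$ for the density of $Q$, let $\hat m_T$ be any maximizer of
\[
\sup_{Q\in\mathcal G_m}\log q(\bY_{1:T})-\pen_T(m),\qquad 1\le m\le T.
\]

\begin{theorem}\label{thm:order}
In the setting of Theorem \ref{thm:main}, let every $H_k$ be bivariate normal. Set $c_*=1$ in case (iii) and $c_*=\frac12$ otherwise. Suppose that $\pen_T\ge0$ and $\max_{m\le(\log T)^2}\pen_T(m)\le T^{o(1)}$.
\begin{enumerate}[(a)]
\item $P_T\{\hat m_T\ge(c_*-\delta)N_T\}\to1$. In particular, this holds for AIC and BIC.
\item Suppose also that $\pen_T(m)=\omega_T(m)\,m^2\log T$, where $\omega_T$ is nondecreasing and $\omega_T(m_T)\to\infty$ whenever $m_T\to\infty$. Then $P_T\{\hat m_T\le(1+\delta)N_T\}\to1$.
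\end{enumerate}
\end{theorem}

Part (b) covers $m^2\log T\log\log T$. It also covers $m^3\log T$, the order of the penalties for which \citet{cgg} prove consistency under correct specification. If the states share a covariance matrix with correlation $\rho\ne0$, every penalty in (b) gives
\[
\frac{\hat m_T}{\log T}\longrightarrow\frac{K}{2\arccosh\frac{1+|\rho|}{2|\rho|}}\qquad\text{in probability}.
\]

\section{Theoretical Results}\label{sec:theory}

Here we reduce Theorem \ref{thm:main} to two propositions about a single copula, which are proved in the Appendix. The letters $c$ and $A$ denote positive constants that may change from line to line. They may depend on the true model and on fixed auxiliary parameters, but not on $T$, $L$ or $Q$.

\subsection{Analysis of the Approximation}

For finite measures with densities $p$ and $\tilde p$, write $\Hel(p,\tilde p)=\|\sqrt p-\sqrt{\tilde p}\|_2$.

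\begin{proposition}\label{prop:upper}
Let $C$ be a bivariate copula in \eqref{eq:cost}. As $L\to\infty$, there is a mixture $\tilde C$ of at most $(1+o(1))\,n(C;L)+1$ product distributions with $\Hel(C,\tilde C)\le e^{-(1-o(1))L}$. The same holds for the tail dependent copulas in any dimension. For a $d$-variate Frank copula with $\theta>0$, this accuracy is attained with $O(L^{3/2})$ components.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $L=\frac{1+\eta}2\log T$ with $\eta>0$ and $(1+\eta)^2<1+\delta$. Applying the marginal quantile functions to $\tilde C_k$ gives a mixture of products $\tilde H_k=\sum_i w_{k,i}\tilde H_{k,i}$ with $\Hel^2(H_k,\tilde H_k)=o(1/T)$.

Form the product HMM whose state $(k,i)$ emits $\tilde H_{k,i}$, has initial probability $\mathbb P(X_1=k)w_{k,i}$, and is entered from $(j,i')$ with probability $\gamma_{j,k}w_{k,i}$. For large $T$ it has at most $(1+\delta)N_T$ states. The first labels of its states have the law of $X_{1:T}$. Given those labels, the observations are independent with laws $\tilde H_{X_t}$. Hence the two joint laws of $(X_{1:T},\bY_{1:T})$ satisfy $\TV^2\le\Hel^2\le T\max_k\Hel^2(H_k,\tilde H_k)\to0$.
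\end{proof}

The proof has a consequence for decoding. Sum the posterior probabilities of the states $(k,i)$ over $i$, and select the most probable $k$. This rule is optimal under the approximating law, so its expected zero-one loss under the true law exceeds the optimum by at most twice the total variation distance between the joint laws. The excess therefore tends to zero.

\subsection{Analysis of the Test}

Split the coordinates into two groups, $\bY=(\bY',\bY'')$. A \emph{system of witnesses} consists, for each large $L$ and each state $k$, of vectors of functions $f^k(\bY')$ and $g^k(\bY'')$ of a common length $p_k\le L^A$, possibly zero, and an integer $n_k\ge0$, such that:
\begin{enumerate}[(W1)]
\item every entry is bounded in absolute value by $Ae^{L/2}$;
\item $\E_{H_j}[f^2g^2]\le A$ for all $j,k,k'$, every entry $f$ of $f^k$ and every entry $g$ of $g^{k'}$;
\item $M_k=\E_{H_k}[f^k(g^k)^\top]$ has at least $n_k$ singular values that are at least $L^{-2}e^{-L}$.
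\end{enumerate}
The next result explains why the costs add. It needs no mixing assumption on the product HMM.

\begin{theorem}\label{thm:test}
Suppose that Assumption \ref{as} holds and that a system of witnesses exists. Fix $\eta\in(0,1)$ and put $L=\frac{1-\eta}2\log T$. There are events $E_T$ with $P_T(E_T)\to1$ such that, for large $T$, $Q(E_T)\le\exp(-T^{\eta/2})$ for every $m<\sum_kn_k$ and every $Q\in\sQ_m$.
\end{theorem}

\begin{proof}
Let $\bm\pi$ be the stationary distribution. Since $P_T$ is at most $1/\min_k\pi_k$ times its stationary version, we may assume stationarity.

\emph{Step 1: isolating a state.} We find $r\ge1$ and bounded functions $a_k,b_k$ with
\begin{equation}\label{eq:dual}
\E[a_k(\bY_{t-r:t-1})\mid X_t=j]=\E[b_k(\bY_{t+1:t+r})\mid X_t=j]=\one\{j=k\}.
\end{equation}
This is a form of a linear independence result of \citet{ahl}; here is a short proof. Let $V\subset\R^K$ be the linear space of vectors $(\E[b(\bY_{t+1:t+r})\mid X_t=j])_j$, over all $r$ and all bounded $b$. For bounded $u$, let $D_u=\mathrm{diag}(\int u\dif H_j)$. The Markov property gives $\bGamma D_uV\subset V$. Taking $u=1$ and using invertibility gives $\bGamma V=V$, and hence $D_uV\subset V$ for all $u$.

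The space $V$ contains the constants, and the diagonals of the $D_u$ separate the states because the $H_j$ are distinct. Thus $V=\R^K$, which gives the $b_k$. The reversed chain also has an invertible transition matrix, which gives the $a_k$.

\emph{Step 2: the event.} Let $t_i=i(2r+1)$ for $1\le i\le T'=\lfloor (T-r)/(2r+1)\rfloor$. Stacking over $k$, define vectors of length $p=\sum_kp_k$ by
\[
F_i=\big(a_k(\bY_{t_i-r:t_i-1})\,f^k(\bY'_{t_i})\big)_{k},\qquad
G_i=\big(g^k(\bY''_{t_i})\,b_k(\bY_{t_i+1:t_i+r})\big)_{k}.
\]
Past, present and future observations are independent given $X_{t_i}$. By \eqref{eq:dual}, $M=\E[F_iG_i^\top]$ is therefore block diagonal with blocks $\pi_kM_k$. It has at least $\sum_kn_k$ singular values that are at least $\sigma=L^{-2}e^{-L}\min_k\pi_k$.

Put $\hat M=T'^{-1}\sum_iF_iG_i^\top$, $\epsilon=\sigma/(3p)$ and $v=T^{\eta/4}$. Let $E_T$ be the event that, for all $l,l'\le p$,
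\[
|\hat M_{l,l'}-M_{l,l'}|\le\epsilon\qquad\text{and}\qquad\sum_i(F_{i,l}G_{i,l'})^2\le vT'.
\]
By (W2), the variables $F_{i,l}G_{i,l'}$ have bounded second moments. They depend on disjoint windows, and the true chain is geometrically ergodic, so their covariances decay geometrically. Hence $\mathrm{Var}(\hat M_{l,l'})\le A/T$. Chebyshev's and Markov's inequalities give
\[
P_T(E_T^c)\le Ap^2\Big(\frac1{T\epsilon^2}+\frac1v\Big)\le L^AT^{-\eta/4}\to0.
\]

\emph{Step 3: its probability under a product HMM.} Let $Z_t$ be the hidden chain of $Q\in\sQ_m$, and let $\mathcal F_i$ be generated by $Z_{1:t_i}$, $\bY_{1:t_i-1}$ and $\bY'_{t_i}$. Then $F_i$ is $\mathcal F_i$-measurable and $G_i$ is $\mathcal F_{i+1}$-measurable. Because the emissions are products, $\E_Q[G_i\mid\mathcal F_i]=\bar G(Z_{t_i})$ for a fixed function $\bar G$. The matrix
\[
\bar M=\frac1{T'}\sum_iF_i\,\bar G(Z_{t_i})^\top
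\]
thus has rank at most $m$. It follows that $\|M-\bar M\|_{\mathrm{op}}\ge\sigma$, so some entry of $M-\bar M$ has modulus at least $3\epsilon$. On $E_T$, that entry of $\hat M-\bar M$ has modulus at least $2\epsilon$.

Fix $l,l'$ and a sign. Put $\xi_i=\pm F_{i,l}G_{i,l'}$, $\bar\xi_i=\E_Q[\xi_i\mid\mathcal F_i]$ and $\lambda=\epsilon/v$. By (W1), $|\lambda\xi_i|\le\frac12$ for large $T$. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$,
\[
\E_Q\big[e^{\lambda\xi_i-\lambda^2\xi_i^2}\mid\mathcal F_i\big]\le1+\lambda\bar\xi_i\le e^{\lambda\bar\xi_i}.
\]
So $\exp\{\lambda\sum_i(\xi_i-\bar\xi_i)-\lambda^2\sum_i\xi_i^2\}$ has expectation at most one, and
\[
Q\Big\{\sum_i(\xi_i-\bar\xi_i)\ge2\epsilon T',\ \sum_i\xi_i^2\le vT'\Big\}\le e^{-T'\epsilon^2/v}.
\]
We have $T'\epsilon^2/v\ge L^{-A}T^{3\eta/4}$. A union bound over the $2p^2$ choices finishes the proof.
\end{proof}

It remains to supply witnesses. Write $\zeta_{k,h}=\Phi^{-1}(F_{k,h}(Y_h))$ for the normal scores of state $k$.

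\begin{proposition}\label{prop:lower}
Let $d=2$ and fix $k$. For large $L$ there are vectors $f^k(Y_1)$ and $g^k(Y_2)$ of length $O(L^2)$ that satisfy (W1), (W3) and the following.
\begin{enumerate}[(a)]
\item If $C_k$ is tail dependent, $\delta>0$, and \eqref{eq:tails} holds for a given $\tau\in[0,1)$, then $n_k\ge(1-\delta)\,n(C_k;L)/(2-\tau)$. The entries have fourth moments at most $A$ under every $H_j$.
\item If $C_k$ is a Frank copula, then $n_k=\lfloor n(C_k;L)\rfloor$. The entries are bounded by one.
\item If $C_k$ is a Gauss copula and $0\le\kappa<1/(1+|\rho|)$, then
\[
n_k=\Big\lfloor L\Big/\arccosh\frac{1-\kappa(1-\rho^2)/2}{|\rho|}\Big\rfloor .
\]
The entries that depend on $Y_h$ are bounded by $A\exp(\kappa\zeta_{k,h}^2/4)$, and by $A$ if $\kappa=0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
We apply Theorem \ref{thm:test} with $\eta$ small. Since $n(C;L)\ge(1-\eta)^2n(C;\frac12\log T)$, we only need to count witnesses and check (W2).

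Suppose first that some state is tail dependent. The states that are not tail dependent contribute $o(N_T)$, and we give them empty vectors. Condition (W2) follows from Proposition \ref{prop:lower}(a) and the Cauchy--Schwarz inequality. Taking $\tau=0$ gives (b), and taking $\tau$ close to one gives case (ii).

Suppose now that no state is tail dependent. With $\kappa=0$ all witnesses are bounded, so (W2) holds. This gives case (i). It also gives (b): for $x=(1+|\rho|)/(2|\rho|)\ge1$ we have $1/|\rho|=2x-1\le2x^2-1$, so $\arccosh(1/|\rho|)\le2\arccosh x$.

In case (iii), take $\kappa$ close to $\kappa_0=1/(1+|\rho|)$, so that $n_k/n(C_k;L)$ is close to one for the Gauss states. By \eqref{eq:tails} and the usual bounds on normal tails,
\[
e^{\zeta_{k,h}^2/2}\le\Phi(-|\zeta_{k,h}|)^{-1}\le A\,\Phi(-|\zeta_{j,h}|)^{-1/\tau}\le A\,e^{\zeta_{j,h}^2/(2\tau^2)}.
\]
Choose $\tau$ with $\kappa'=\kappa/\tau^2<\kappa_0$. Every product in (W2) is then at most $A\exp\{\kappa'(\zeta_{j,1}^2+\zeta_{j,2}^2)/2\}$. If $C_j$ is a Gauss copula, this is $H_j$-integrable because the largest eigenvalue of its correlation matrix is $1/\kappa_0$. Otherwise it is integrable because $C_j$ has a bounded density and $\kappa'<1$.
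\end{proof}

\section{Discussion}\label{sec:discussion}

For the copulas considered here, contemporaneous conditional independence can always be maintained by adding states, but no fixed number of states is enough. By Theorem \ref{thm:order}, the order selected for normal data then reflects the length of the series and the strength of the dependence, as well as the number of regimes. This gives a reason to model the copula that is separate from the gain in decoding at a fixed order.

Several questions remain. Outside cases (i)--(iii) we have located the threshold only within a factor of two. Our lower bounds use the invertibility of $\bGamma$, so they do not cover independent mixtures with $K>1$. The test is built from the true model, and an adaptive version would be useful in practice. For AIC and BIC we have proved the lower bound on $\hat m_T$ but not a matching upper bound. Finally, we have not treated Student or vine copulas.

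\appendix
\section{Appendix}

\subsection{Classical Facts}

\begin{enumerate}[(F1)]
\item For finite measures, $\Hel^2(p,\tilde p)$ is at most $\|p-\tilde p\|_1$ and at most $\int(p-\tilde p)^2/p$. Also $\Hel^2(\sum p_i,\sum\tilde p_i)\le\sum\Hel^2(p_i,\tilde p_i)$. If $p$ is a probability density, normalizing $\tilde p$ at most doubles $\Hel(p,\tilde p)$. We may therefore ignore normalization in Proposition \ref{prop:upper}.

\item Let $\mu$ be a finite positive measure on a compact interval, and let $x_0,\ldots,x_{2N-1}$ be distinct real numbers. Some positive measure with at most $N$ atoms in that interval has the same integrals as $\mu$ of all the functions $z\mapsto e^{-x_iz}$. This is the representation theorem for Chebyshev systems \citep[Chapter II]{ks}.

\item Each Archimedean copula considered here, apart from Frank with $\theta<0$, is the law of $(\psi(S_1),\ldots,\psi(S_d))$. Here the $S_h$ are independent exponentials with a common random rate $z\sim\mu$, and $\psi$ is the Laplace transform of $\mu$ \citep{mo,hofert}. With $\alpha=1/\theta$, the law $\mu$ is:
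\begin{itemize}
\item for Clayton, gamma with shape $\alpha$;
\item for Gumbel, positive stable with $\psi(x)=e^{-x^\alpha}$, whose density is positive, continuous and asymptotic to $cz^{-1-\alpha}$ as $z\to\infty$;
\item for Joe, a law on the positive integers with $\mu(\{i\})\sim ci^{-1-\alpha}$;
\item for Frank, a law on the positive integers with a geometrically bounded tail.
\end{itemize}

\item The orthonormal Hermite functions $\mathsf h_j$ are uniformly bounded. For $0<q<1$ they satisfy Mehler's formula
\[
\sum_{j\ge0}q^j\mathsf h_j(x)\mathsf h_j(y)=\frac1{\sqrt{\pi(1-q^2)}}\exp\Big\{-\frac{(1+q^2)(x^2+y^2)-4qxy}{2(1-q^2)}\Big\}.
\]
The $n$-point Gauss rule $(z_i,w_i)$ for the weight $e^{-z^2}$ has positive weights, is exact in degrees below $2n$, never overestimates an even moment, and has $z_i^2\le2n+1$ \citep{szego}.

\item Let $0<\mathsf m<1$, $\mathsf K=\mathsf K(\mathsf m)$ and $q=\exp\{-\pi\mathsf K(1-\mathsf m)/\mathsf K\}$. Jacobi's functions with parameter $\mathsf m$ satisfy \citep[Chapters 21--22]{ww}
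\begin{gather*}
1-\mathsf m\sn^2a\,\sn^2b=\frac{\Theta^2(0)\,\Theta(a+b)\,\Theta(a-b)}{\Theta^2(a)\,\Theta^2(b)},\\
\log\Theta(\mathsf Kx/\pi)=\text{const}-2\sum_{j\ge1}\frac{q^j\cos jx}{j(1-q^{2j})}.
\end{gather*}
\end{enumerate}

\subsection{Proofs for the Tail Dependent Copulas}

For a finite measure $\mu$ on $(0,\infty)$, let $g_\mu(x)=\int z^de^{-zx}\dif\mu(z)$. The vector $S$ of (F3) has density $g_\mu(s_1+\cdots+s_d)$. Replacing $\mu$ by a positive measure with $N$ atoms gives a mixture of $N$ products. Distances between such densities are integrals with respect to $x^{d-1}\dif x/(d-1)!$. We first treat a bounded range of rates by interpolation and a Blaschke product, a device familiar from the theory of exponential sums \citep{bh}.

\begin{lemma}\label{lem:block}
Let $\lambda\ge1$ and $\ell\ge2$. Let $\mu$ be a positive measure on $[a,ae^\lambda]$, $a>0$, with mass $m$, and put $w=\mu([a,3a/2])$. There is a positive measure $\nu$ with at most $\ell(\lambda+A\log\ell)/\pi^2$ atoms such that
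\[
\Hel^2(g_\mu,g_\nu)\le e^{A\lambda}\ell^A\min\{me^{-\ell},\ (m^2/w)\,e^{-2\ell}\}.
\]
Here $A$ depends only on $d$, and the second term is omitted if $w=0$.
\end{lemma}

\begin{proof}
By scaling, take $a=1$. Put $\dif\mu'=z^d\exp(ze^{-\lambda})\dif\mu$, which has mass at most $e^{d\lambda+1}m$. Let $h=\pi^2/(2\ell)$. Take $x_0=0$ and a geometric progression $x_1<\cdots<x_{2N-1}$ with ratio $e^h$, $x_1=e^{-\lambda}/\ell$ and $x_{2N-1}\ge5\ell^2$. The least such $N$ satisfies the stated bound.

Apply (F2) to $\mu'$ to get $\nu'$, and define $\nu$ by $\dif\nu'=z^d\exp(ze^{-\lambda})\dif\nu$. Since $x_0=0$, the measures $\mu'$ and $\nu'$ have equal mass. The function
\[
F(\zeta)=\int e^{-(z-1)\zeta}\dif(\mu'-\nu')(z)
\]
is analytic, is bounded by $2e^{d\lambda+1}m$ on $\mathrm{Re}\,\zeta\ge0$, and vanishes at every $x_i$. Thus $|F|\le2e^{d\lambda+1}m|\mathcal B|$ in that half-plane, where $\mathcal B(\zeta)=\prod_{i\ge1}(\zeta-x_i)/(\zeta+x_i)$. With $x'=x+e^{-\lambda}$, we obtain
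\begin{equation}\label{eq:pointwise}
|g_\mu(x)-g_\nu(x)|=e^{-x'}|F(x')|\le2e^{d\lambda+1}m\,e^{-x}\,|\mathcal B(x')|,\qquad x\ge0.
\end{equation}

If $x\le4\ell$, the grid $\{\log x_i\}_{i\ge1}$ extends at least $\log\ell$ on either side of $\log x'$. The function $\log\coth(u/2)$ is decreasing on $(0,\infty)$ and has integral $\pi^2/4$. Therefore
\[
-\log|\mathcal B(x')|=\sum_{i\ge1}\log\coth\frac{|\log(x'/x_i)|}2\ge\frac2h\int_h^{\log\ell}\log\coth\frac u2\dif u\ge\ell-A\log\ell.
\]
For $x>4\ell$ we use $|\mathcal B|\le1$. Integrating \eqref{eq:pointwise} bounds the $L^1$ distance by $e^{A\lambda}\ell^Ame^{-\ell}$. Since $g_\mu(x)\ge we^{-3x/2}$, we also have
\begin{align*}
\int\frac{(g_\mu-g_\nu)^2}{g_\mu}x^{d-1}\dif x&\le e^{A\lambda}\frac{m^2}w\int e^{-x/2}|\mathcal B(x')|^2x^{d-1}\dif x\\
&\le e^{A\lambda}\ell^A\frac{m^2}we^{-2\ell}.
\end{align*}
Now apply (F1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper} for tail dependent copulas]
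Let $\mu$ be as in (F3) and put $\lambda=\sqrt L$. On the central block $|\log z|\le\lambda$, use the first bound of Lemma \ref{lem:block} with $\ell=2L$ and $2\lambda$ in place of $\lambda$. This takes $O(L^{3/2})$ atoms and gives squared error at most $e^{-2L+o(L)}$.

One side of this block is light and can be discarded. It is the side $z>e^\lambda$ for Clayton and the side $z<e^{-\lambda}$ for Gumbel and Joe. Its mass is at most $A\exp(-e^{c\lambda})=o(e^{-2L})$. For Gumbel this follows from $\mu((0,a])\le e\,\psi(1/a)$. For Frank both sides are light, which proves the last assertion of the proposition.

Cut the heavy side into blocks $j\lambda<|\log z|\le(j+1)\lambda$, $j\ge1$. By (F3), blocks $j,j+1,\ldots$ together have mass at most $Ae^{-\alpha j\lambda}$, and block $j$ has $w\ge ce^{-\alpha(j+1)\lambda}$. Hence $m^2/w\le e^{A\lambda}e^{-\alpha j\lambda}$ on block $j$. Use the second bound of Lemma \ref{lem:block} with
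\[
\ell_j=L-\alpha j\lambda/2
\]
as long as $\ell_j\ge2$, and discard the remaining blocks, whose mass is $O(e^{-2L})$. Each of the $O(\sqrt L)$ retained blocks has squared error at most $e^{-2L+o(L)}$, so (F1) gives the stated accuracy. The total number of atoms is at most
\[
\frac1{\pi^2}\int_0^{2L/\alpha}\Big(L-\frac{\alpha y}2\Big)\dif y+O(L^{3/2}\log L)=\frac{\theta L^2}{\pi^2}+O(L^{3/2}\log L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}(a)]
\emph{Step 1: the witnesses.} Let $W_h=F_{k,h}(Y_h)$ for Clayton and $W_h=1-F_{k,h}(Y_h)$ for Gumbel and Joe. For $s\in(0,1]$ define $w(s)$ as below. Substitution in the copula gives $D(s,s')=H_k\{W_1\le w(s),\,W_2\le w(s')\}$:
\[
\begin{array}{lll}
 & w(s) & D(s,s')\\[1mm]
\text{Clayton} & (1/s+1/2)^{-\alpha} & (ss')^\alpha(s+s')^{-\alpha}\\[1mm]
\text{Gumbel} & 1-e^{-s^\alpha} & w(s)+w(s')-1+e^{-(s+s')^\alpha}\\[1mm]
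\text{Joe} & \big(\frac{2s}{1+s}\big)^\alpha & w(s)+w(s')-\big(\frac{2(s+s')}{(1+s)(1+s')}\big)^\alpha .
\end{array}
\]
In each case $cs^\alpha\le w(s)\le As^\alpha$.

Put $\beta=1-\tau/2$ and $y_*=L/(\alpha\beta)$, and fix an integer $B>\max(1,1/\delta)$. For $b=1,\ldots,B-1$, fill the interval
\[
[(b-1)y_*/B+2,\ by_*/B]\quad\text{with a grid of spacing}\quad h_b=\frac{\pi^2}{(1-b/B)L}.
\]
Let $y_1,\ldots,y_p$ be all the grid points, and put $s_i=e^{-y_i}$. Then
\begin{equation}\label{eq:count}
p=\sum_{b=1}^{B-1}\frac{y_*}{Bh_b}+O(L)=\Big(1-\frac1B\Big)\frac{\theta L^2}{(2-\tau)\pi^2}+O(L).
\end{equation}
The witnesses are
\[
f_i=w(s_i)^{-\tau/4}\,\one\{W_1\le w(s_i)\},\qquad g_i=w(s_i)^{-\tau/4}\,\one\{W_2\le w(s_i)\}.
\]
They are bounded by $Ae^{\tau L/(4\beta)}\le Ae^{L/2}$, which is (W1). By \eqref{eq:tails}, $H_j\{W_h\le w\}\le Aw^\tau$, so their fourth moments are bounded. The matrix $M_k$ is $[D(s_i,s_l)]$ multiplied on both sides by $\mathrm{diag}(w(s_i)^{-\tau/4})$.

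\emph{Step 2: reduction to a homogeneous kernel.} Call a symmetric $p\times p$ matrix \emph{negligible} if it differs entrywise by $O(e^{-4L})$ from a matrix of rank $O(L)$. After multiplication on both sides by diagonal matrices bounded by $Ae^{L/2}$, it is still within $O(e^{-2L})$ of rank $O(L)$ in operator norm. Let $J=D$ for Clayton. For Gumbel and Joe, where $\alpha<1$, let
\begin{equation}\label{eq:J}
J(s,s')=s^\alpha+s'^\alpha-(s+s')^\alpha=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-zs})(1-e^{-zs'})\frac{\dif z}{z^{1+\alpha}}.
\end{equation}
We claim that, in the positive semidefinite order,
\begin{equation}\label{eq:dominate}
[D(s_i,s_l)]\succeq c\,[a_ia_lJ(s_i,s_l)]+\text{a negligible matrix},\qquad\tfrac12\le a_i\le1.
\end{equation}
This is immediate for Clayton. For Joe it is an equality, with $c=2^\alpha$, $a_i=(1+s_i)^{-\alpha}$ and a remainder of rank at most four. For Gumbel, $D(s,s')=\int(1-e^{-zs})(1-e^{-zs'})\dif\mu(z)$, and $\mu$ has density at least $cz^{-1-\alpha}$ on $[1,\infty)$. The part of the integral in \eqref{eq:J} over $z<1$ is negligible, as one sees by expanding $1-e^{-zs}$ to $O(L)$ terms. This proves \eqref{eq:dominate}.

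If $s<s'$ come from different grids, then $s/s'\le e^{-2}$. The binomial series for $(1+s/s')^{\pm\alpha}$ then reaches accuracy $e^{-4L}$ in $O(L)$ terms, each a function of $s$ times a function of $s'$. Since $B$ is fixed, the part of $[J(s_i,s_l)]$ that links different grids is negligible.

\emph{Step 3: a single grid.} Write $J(s,s')=(ss')^{\alpha/2}\chi(\log(s/s'))$. For Clayton, $\chi(y)=(2\cosh(y/2))^{-\alpha}$, and the beta integral gives its Fourier transform $\hat\chi(\xi)=|\Gamma(\alpha/2+i\xi)|^2/\Gamma(\alpha)$. In the other two cases, \eqref{eq:J} shows that $\chi$ is a multiple of the autocorrelation of $u\mapsto e^{-\alpha u/2}(1-\exp(-e^u))$. Hence $\hat\chi(\xi)=c\,|\Gamma(-\alpha/2+i\xi)|^2$. In every case, Stirling's formula gives
\[
\hat\chi(\xi)\ge c\,(1+|\xi|)^{-2}e^{-\pi|\xi|}.
\]
For a real vector $x$ and $h=h_b$, it follows that
\begin{align*}
\sum_{j,l}x_jx_l\,\chi(h(j-l))&\ge\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\hat\chi(\xi)\Big|\sum_jx_je^{ijh\xi}\Big|^2\dif\xi\\
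&\ge\frac{\|x\|^2}h\inf_{|\xi|\le\pi/h}\hat\chi(\xi)\ \ge\ \frac cL\,e^{-(1-b/B)L}\|x\|^2.
\end{align*}
On grid $b$, the squared diagonal factors satisfy $w(s_i)^{-\tau/2}a_i^2s_i^\alpha\ge cs_i^{\alpha\beta}\ge ce^{-bL/B}$.

Combining these bounds with Step 2 gives $M_k\succeq cL^{-1}e^{-L}I+R$, where $R$ is within $O(e^{-2L})$ of a matrix of rank $O(L)$. On the kernel of that matrix, the quadratic form of $M_k$ is at least $L^{-2}e^{-L}\|x\|^2$ for large $L$. So (W3) holds with $n_k=p-O(L)$, and \eqref{eq:count} completes the proof.
\end{proof}

\subsection{Proofs for the Frank Copula}

Reflecting one coordinate changes the sign of $\theta$, so take $\theta>0$. Put $\mathsf m=1-e^{-\theta}$ and use the notation of (F5). Then $n(C;L)=L/\log(1/q)$. Define an increasing bijection between $u\in[0,1]$ and $x\in[0,\pi]$ by
\[
1-e^{-\theta u}=\mathsf m\sn^2(\mathsf Kx/\pi),
\]
and relate $v$ to $y$ in the same way. The copula becomes
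\[
C(u,v)=-\theta^{-1}\log\big\{1-\mathsf m\sn^2(\mathsf Kx/\pi)\sn^2(\mathsf Ky/\pi)\big\}.
\]
Apply (F5) and differentiate in $x$ and $y$. The density in the new coordinates is
\begin{equation}\label{eq:frank}
p(x,y)=\sum_{j\ge1}b_j\sin jx\,\sin jy,\qquad b_j=\frac{4jq^j}{\theta(1-q^{2j})}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:lower}(b)]
Take $f_j=\sin jx$ and $g_j=\sin jy$ for $1\le j\le n(C;L)$. By \eqref{eq:frank}, $M_k$ is diagonal with entries $\pi^2b_j/4\ge cq^j\ge ce^{-L}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper} for the bivariate Frank copula]
The terms of \eqref{eq:frank} change sign. We show that positivity costs only a bounded number of extra components. Let $U_j(x)=\sin jx/\sin x$, so that $|U_j|\le j$. Put
\[
R_n(x,y)=\sum_{j\le n}b_jU_j(x)U_j(y),\qquad R_\infty=\frac{p(x,y)}{\sin x\sin y}.
\]
The Frank density is bounded away from zero. Moreover $\dif u/\dif x$ is a positive multiple of $(\sn\cn/\dn)(\mathsf Kx/\pi)$, and so is at least $c\sin x$. Hence $R_\infty\ge c_0>0$ on $[0,\pi]^2$.

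Fix $n_0$ with $\sum_{j>n_0}2j^2b_j\le c_0/4$. For $n>n_0$ let $e=\sum_{n_0<j\le n}b_j(jU_j+j^2/2)$, so that $|e|\le c_0/4$. Then
\begin{align*}
R_n(x,y)={}&\Big(R_{n_0}(x,y)-\frac{c_0}2\Big)+\Big(\frac{c_0}4-e(x)\Big)+\Big(\frac{c_0}4-e(y)\Big)\\
&+\sum_{n_0<j\le n}b_j\,(U_j(x)+j)(U_j(y)+j).
\end{align*}
Every term after the first is a nonnegative function of $x$ times a nonnegative function of $y$.

The first term does not depend on $n$ and is at least $c_0/4$. It has the form $\phi(x)^\top\phi_*(y)$ for continuous maps $\phi,\phi_*$ into $\R^{n_0+1}$. Take a cubical grid so fine that each vertex $z$ of each cube meeting the compact range of $\phi$ satisfies $z^\top\phi_*(y)>0$ for all $y$. Multilinear interpolation writes $\phi(x)=\sum_z\lambda_z(x)z$ with $\lambda_z\ge0$, over these finitely many vertices. So the first term is a fixed finite sum of nonnegative products.

Thus $p_n=R_n\sin x\sin y$ is a sum of $n+O(1)$ nonnegative products, and $\int(p-p_n)^2/p\le An^6q^{2n}$. Take $n=\lceil n(C;L)\rceil$ and use (F1).
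\end{proof}

\subsection{Proofs for the Gauss Copula}

By reflection, take $\rho>0$. Let $\varphi_v$ be the $\mathcal N(0,v)$ density. The normal scores have density
\begin{equation}\label{eq:factor}
p(x,y)=\int\varphi_{1-\rho}(x-z)\,\varphi_{1-\rho}(y-z)\,\varphi_\rho(z)\dif z,
\end{equation}
and $p(x,x)=ce^{-\kappa_0x^2}$ with $\kappa_0=1/(1+\rho)$. For $0\le\kappa\le\kappa_0$, the Gaussian kernel on the left of \eqref{eq:svd} is therefore square integrable. After dilating each variable, Mehler's formula gives
\begin{equation}\label{eq:svd}
e^{\kappa x^2/4}\varphi_{1-\rho}(x-z)\,\varphi_\rho(z)^{1/2}=c_1\sum_{j\ge0}q^{j/2}u_j(x)e_j(z),
\end{equation}
where $0<q<1$ and $(u_j)$, $(e_j)$ are orthonormal systems of dilated Hermite functions. Consequently
\begin{equation}\label{eq:mehler}
e^{\kappa(x^2+y^2)/4}p(x,y)=c_1^2\sum_{j\ge0}q^ju_j(x)u_j(y).
\end{equation}
Comparing the ratio of the coefficients of $x^2$ and $xy$ in the exponent with (F4) identifies $q$:
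\[
\cosh\log\frac1q=\frac{1-\kappa(1-\rho^2)/2}{\rho}.
\]
At $\kappa=\kappa_0$ the right side equals $(1+\rho)/(2\rho)$.

\begin{proof}[Proof of Proposition \ref{prop:lower}(c)]
For $0\le j<n_k$ take $f_j=e^{\kappa x^2/4}u_j(x)$ and $g_j=e^{\kappa y^2/4}u_j(y)$, with value zero where the normal score is infinite. By \eqref{eq:mehler}, $M_k$ is diagonal with entries $c_1^2q^j\ge ce^{-L}$. Setting $x=y$ in \eqref{eq:mehler} gives $c_1^2q^jf_j^2\le e^{\kappa x^2}p(x,x)\le A$, which is (W1). The remaining bound follows from (F4).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper} for the Gauss copula]
Take $\kappa=\kappa_0$ and write $e_j(z)=\sqrt s\,\mathsf h_j(sz)$. We use Gauss--Hermite nodes on the scale of the $e_j$, in the spirit of \citet{karvonen}. Let
\[
\nu_n=s^{-1}\sum_{i=1}^nw_ie^{z_i^2}\delta_{z_i/s}.
\]
By (F4), $\int e_ie_j\dif\nu_n=\one\{i=j\}$ whenever $i+j<2n$. Also
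\[
\sum_iw_ie^{z_i^2}\le e^3\sum_iw_ie^{(1-1/n)z_i^2}\le e^3\int e^{-z^2/n}\dif z=e^3\sqrt{\pi n},
\]
so $|\int e_ie_j\dif\nu_n|\le A\sqrt n$ for all $i,j$. Replace $\dif z$ by $\dif\nu_n$ in \eqref{eq:factor} to get a positive combination $p_n$ of $n$ products of normal densities. By \eqref{eq:svd} and orthonormality,
\begin{equation}\label{eq:weighted}
\iint e^{\kappa_0(x^2+y^2)/2}(p_n-p)^2\le An\sum_{i+j\ge2n}q^{i+j}\le An^2q^{2n}.
\end{equation}
In the coordinates $a=(x-y)/\sqrt2$ and $b=(x+y)/\sqrt2$, we have $p=\varphi_{1-\rho}(a)\varphi_{1+\rho}(b)$ and $p_n-p=\varphi_{1-\rho}(a)\Delta(b)$ for some function $\Delta$. Both $\iint(p_n-p)^2/p$ and the left side of \eqref{eq:weighted} are therefore constant multiples of $\int\Delta(b)^2e^{\kappa_0b^2/2}\dif b$. Hence $\Hel(p,p_n)\le Anq^n$. Take $n=\lceil n(C;L)\rceil$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:highd} and \ref{thm:order}}

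\begin{proof}[Proof of Theorem \ref{thm:highd}]
(a) The proof of Theorem \ref{thm:main}(a) applies with the $d$-variate part of Proposition \ref{prop:upper}. For the lower bounds, the first two coordinates in a tail dependent state have the bivariate copula of the same family and parameter. Use their witnesses in Theorem \ref{thm:test}, which holds in every dimension.

(b) Integrating out $a$ in the last proof and rescaling shows that, for any $s\ge0$, the law $\mathcal N(0,1+s)$ is within Hellinger distance $Ae^{-cn}$ of a mixture of $n$ normal laws with unit variance. In state $k$, the normal scores multiplied by the diagonal matrix $\Psi_k^{-1/2}$ have covariance $I+\sum_{i\le r}s_iv_iv_i^\top$ with orthonormal $v_i$. Approximate the independent coordinates along the $v_i$ separately. This gives a mixture of $n^r$ normal laws with covariance $I$, each of which is a product, at distance at most $Ae^{-cn}$. Take $n$ to be a large multiple of $\log T$ and split the states as before.

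For the lower bound, put the two given sets of rows in different groups. In the state concerned, their cross-correlation matrix is nonsingular. Their canonical variates thus form $r$ independent normal pairs with correlations in $(0,1)$. For each pair take the bounded Gauss witnesses with $\kappa=0$ and $L/r$ in place of $L$, and form tensor products. The resulting matrix is diagonal, with at least $cL^r$ entries that are at least $ce^{-L}$. Give the other states empty vectors and apply Theorem \ref{thm:test}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Let $p$ be the density of $P_T$, and put $\ell_m=\sup_{Q\in\mathcal G_m}\log(q/p)(\bY_{1:T})$. We work on the event that all $|Y_{t,h}|\le T$, whose probability tends to one.

Given $Q\in\mathcal G_m$ with $m\le T$, round its means and variances to a grid of mesh $T^{-6}$. Each univariate log-density is $AT^4$-Lipschitz in these parameters. Round the initial and transition probabilities up to multiples of $T^{-3}$ and renormalize; no probability decreases by more than a factor $1+T^{-2}$. For large $T$, this gives a set $\mathcal N_m\subset\mathcal G_m$ of at most $T^{Am^2}$ models such that every $Q\in\mathcal G_m$ satisfies $q\le2q'$ on our event for some $Q'\in\mathcal N_m$. Since $\E_{P_T}[q'/p]\le1$, Markov's inequality and a union bound show that, with probability tending to one,
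\begin{equation}\label{eq:over}
\ell_m\le Am^2\log T\qquad\text{for all }m\le T.
\end{equation}

Let $m_+=\lceil(1+\delta/2)N_T\rceil$. The model constructed for Theorem \ref{thm:main}(a), with $\delta/2$ in place of $\delta$, has normal margins with fixed variances and means of size $O(\sqrt{\log T})$. It therefore lies in $\mathcal G_{m_+}$. Since $P_T\{q_T<p/2\}\le2\,\TV(P_T,Q_T)$, with probability tending to one
\begin{equation}\label{eq:fit}
\ell_{m_+}\ge-\log2.
\end{equation}

Let $m_-=\lfloor(c_*-\delta)N_T\rfloor$, and take $\eta$ and $E_T$ from Theorem \ref{thm:main}. For $Q'\in\mathcal N_{m_-}$,
\[
P_T\big(E_T\cap\{q'/p\ge\exp(-\tfrac12T^\eta)\}\big)\le\exp(\tfrac12T^\eta)\,Q'(E_T)\le\exp(-\tfrac12T^\eta).
\]
As $\log|\mathcal N_{m_-}|=O((\log T)^3)$, with probability tending to one $\ell_m\le\log2-\frac12T^\eta$ for all $m\le m_-$. Together with \eqref{eq:fit}, $\pen_T\ge0$ and $\pen_T(m_+)\le T^{o(1)}$, this proves (a).

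For (b), every $m>(1+\delta)N_T$ satisfies
\[
\pen_T(m)-\pen_T(m_+)\ge\omega_T(m_+)(m^2-m_+^2)\log T\ge c\,\omega_T(m_+)\,m^2\log T.
\]
Since $\omega_T(m_+)\to\infty$, \eqref{eq:over} and \eqref{eq:fit} show that $m_+$ is preferred to all such $m$ with probability tending to one.
\end{proof}

\end{document}
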